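# A Sharp Dimension-Free Error Bound for Channel Estimators Based on Fitted Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a Gaussian mixture model (GMM) has to fit a channel distribution for its conditional mean estimator to be nearly optimal. We bound the mean square error (MSE) at each signal-to-noise ratio (SNR) in terms of the log-likelihood that the model loses *per antenna*. The bound holds for every channel distribution, every model and every number of antennas, and its constants are absolute. For any channel, a vanishing loss guarantees optimality if and only if the minimum MSE does not jump immediately below the operating SNR. For Rayleigh fading, we compute the exact worst case for every value of the loss. Convergence persists with fewer Gaussian pilots than antennas. In the 3GPP spatial channel model, a maximum likelihood GMM approaches the genie-aided estimator with a number of components that is independent of the array size and a number of samples that is linear in it.

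**Index Terms:** conditional mean channel estimation, Gaussian mixture models, mismatched estimation, maximum likelihood, spatial channel model

## 1. INTRODUCTION

A base station rarely knows the distribution of its channels, but it can learn a model from samples and use that model as a prior. Koller, Fesl, Turan and Utschick [1, 2] do this with a Gaussian mixture model (GMM). For a fixed number $N$ of antennas and an invertible observation matrix, they show that uniform convergence of the probability density functions (PDFs) implies pointwise convergence of the estimators.

Their experiments take place in another regime. A mixture of $128$ components cannot be expected to approximate a PDF on $\mathbb C^{128}$ uniformly. What training aims at is a good log-likelihood per antenna, and a model with this property can still be wrong about the PDF by a factor exponential in $N$. We ask whether such a model must give a small mean square error (MSE).

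The main idea is to use the model's posterior at one signal-to-noise ratio (SNR) as a trial distribution at a slightly lower SNR. If the estimator were poor, the model would explain the noisier observations better than the true distribution does, which is impossible. This gives a universal error bound (Theorem 1), whose sharpness we establish in two ways (Theorems 2 and 3). We then treat noninvertible pilot matrices (Theorem 4) and models trained on finitely many samples (Theorem 5).

Verdú's formula [3] identifies relative entropy with the *integral* of the excess MSE over the SNR, which leaves the error at a given SNR open. The regret bounds in [4–6] do concern a given SNR. They require a small Hellinger distance, whereas a fixed loss per antenna typically drives that distance to its maximum. Closest to Theorem 1 is an inequality of Baliga [7, Sec. 4], which yields a square-root law when the log-densities of both distributions have uniformly bounded Hessians. That assumption excludes mixtures with distant components. For compressive observations, [8] treats mismatched priors with independent entries, and [9] gives constant-factor guarantees for posterior sampling. To our knowledge, a bound in terms of the loss per antenna without structural assumptions has not been available, and neither has the exact worst case.

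Several ingredients are borrowed. Passing from free energies to their derivatives by convexity is standard in statistical physics. Our use of Stein's identity is related to [10]. Random codebooks as priors appear in [11], the analysis of one additional measurement in [12], and random exponential tilts in [13].

## 2. SIGNAL MODEL AND OPTIMAL ESTIMATOR

The receiver observes
$$y=Ah+n,\qquad n\sim\mathcal N_{\mathbb C}(0,\Sigma),\tag{1}$$
where $A$ and $\Sigma\succ0$ are known and the channel $h\in\mathbb C^N$ has distribution $P$. All distributions have finite second moments. Outside of Theorem 1, we normalize $\mathrm E\|h\|^2\le N$.

For a prior $Q$, let $f_Q$ and $\hat h_Q(y)$ be the PDF of $y$ and the conditional mean of $h$, both computed as if $h\sim Q$. The optimal estimator is $\hat h_P$. A GMM $Q=\sum_{k=1}^Kp(k)\mathcal N_{\mathbb C}(\mu_k,C_k)$ with $C_k\succeq0$ gives the estimator of [1, 2]:
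$$\hat h_Q(y)=\sum_{k=1}^Kp(k\mid y)\left[\mu_k+C_kA^{\mathrm H}(AC_kA^{\mathrm H}+\Sigma)^{-1}(y-A\mu_k)\right].$$

With expectations taken under the true distribution, we define
$$\mathrm{mse}_Q=\tfrac1N\mathrm E\|h-\hat h_Q\|^2,\qquad \mathrm{mmse}=\mathrm{mse}_P,\qquad \delta_Q=\tfrac1N D(f_P\|f_Q),$$
where $D$ is the relative entropy in nats. We call $\delta_Q$ the *likelihood gap*. It is the expected log-likelihood per antenna that is lost by using $Q$ in place of $P$.

An argument $s$, as in $\mathrm{mse}_Q(s)$ or $\delta_Q(s)$, refers to the model $A=\mathbf I$, $\Sigma=\mathbf I/s$ with SNR $s$. By data processing, $\delta_Q(s)$ is nondecreasing in $s$ and at most $D(P\|Q)/N$. In this model, $I(h;y)/N$ has the nonincreasing derivative $\mathrm{mmse}(s)$, which is the I-MMSE relation [14].

## 3. CHANNEL ESTIMATION WITH A FITTED PRIOR

Section 3.1 states the error bound and the two worst-case formulas. The proofs follow in Sections 3.2 and 3.3.

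### 3.1. Error Bound and Worst Case

**Theorem 1.** *Let $A$ have full column rank, and let $\sigma^2$ be the largest eigenvalue of $(A^{\mathrm H}\Sigma^{-1}A)^{-1}$. For $0<t<1$, let $\mathrm{mmse}_t$ be the minimum MSE when $\Sigma$ is replaced by $\Sigma/(1-t)^2$. Then, for all $N$, $P$ and $Q$,*
$$(1-t)\,\mathrm{mse}_Q\;\le\;\mathrm{mmse}_t+\sigma^2\left(\frac{\delta_Q}{2t}+t\sqrt{\frac{\delta_Q}{2}}\right).\tag{2}$$

For a small gap, take $t=\sqrt{\delta_Q}$. Up to a term $O(\sigma^2\sqrt{\delta_Q})$, the fitted estimator is then as good as the optimal one operating at an SNR that is $O(\sqrt{\delta_Q})$ dB lower. Since $\delta_Q(s)$ is monotone, a single fit at a high SNR is covered at all lower SNRs.

To see whether (2) can be improved, we define the worst case
$$W_N(s,\delta)=\sup\{\mathrm{mse}_Q(s):\ Q\text{ is a GMM and }\delta_Q(s)<\delta\}.$$
Consider any sequence of channel distributions for which $\mathrm{mmse}(s)$ converges to a limit $\mathrm{mmse}_\infty(s)$ for every $s>0$ as $N\to\infty$. By Helly's selection theorem, every sequence has such a subsequence.

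**Theorem 2.** *For every such sequence and every $s>0$,*
$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}W_N(s,\delta)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}W_N(s,\delta)=\lim_{s'\uparrow s}\mathrm{mmse}_\infty(s').$$

Hence all GMM sequences with a vanishing gap are asymptotically optimal at $s$ **if and only if** $\mathrm{mmse}_\infty$ is left-continuous at $s$. At most countably many SNRs are exceptional. Jumps do occur, e.g., for good codebooks [11], so the SNR reduction in (2) cannot be omitted.

For uncorrelated Rayleigh fading, the worst case can be computed for every gap.

**Theorem 3.** *Let $P=\mathcal N_{\mathbb C}(0,\mathbf I)$, $w=s/(1+s)$ and $\psi(x)=x-\log(1+x)$. For $s,\delta>0$, put*
$$\Psi(s,\delta)=\max_{\substack{-1<x\le s\\ \psi(x)\le\delta}}\Big\{wx+(1-w)\sqrt{(s-x)(\delta-\psi(x))}+\delta-\psi(x)\Big\}.$$
*Then $s\,[W_N(s,\delta)-\mathrm{mmse}(s)]$ is at most $\Psi(s,\delta)$ for every $N$, and it converges to $\Psi(s,\delta)$ as $N\to\infty$.*

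For example, in the high-SNR limit a gap of $0.01$ nat per antenna costs about $0.6$ dB in the worst case. Theorems 2 and 3 also hold for $W_N'$, the supremum over all priors that satisfy the stronger condition $D(P\|Q)<N\delta$.

For Rayleigh fading, Theorem 1 is sharp up to an absolute factor at all $s$ and $\delta$. Indeed, for $t\le1/2$ it bounds $s(\mathrm{mse}_Q-\mathrm{mmse})$ by a constant times $t(w+\sqrt\delta)+\delta/t$. The best $t$ gives the order
$$\sqrt{w\delta}+\delta^{3/4}+\delta .$$
To see that $\Psi$ is at least of this order, take $x=0$, which gives $\Psi\ge\delta+\sqrt{w(1-w)\delta}$ and settles $\delta\ge1$. For $\delta\le1\le s$, the point $x=\sqrt\delta$ gives $\Psi\ge\sqrt\delta/2$. For $\delta,s\le1$, the point $x=-\sqrt\delta/2$ gives $\Psi\ge\delta^{3/4}/4-w\sqrt\delta/2$, which combines with the bound from $x=0$.

### 3.2. Proof of the Error Bound

Whitening the noise and discarding the part of the observation orthogonal to the signal space changes none of the quantities in (2). We may therefore assume
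$$y=Bh+z,\qquad B=(A^{\mathrm H}\Sigma^{-1}A)^{1/2},\qquad z\sim\mathcal N_{\mathbb C}(0,\mathbf I).$$
The smallest eigenvalue of $B^2$ is $\lambda=\sigma^{-2}$. Write $\delta=\delta_Q$ and $\mathcal I(B')=I(h;B'h+z)$. The differential entropy of $B'h+z$ equals $\mathcal I(B')+N\log(\pi e)$.

*Step 1: a variational inequality.* Let $Z(y)=\int e^{-\|y-Bu\|^2}Q(du)$, and let $Q_y(du)=e^{-\|y-Bu\|^2}Q(du)/Z(y)$ be the model's posterior. Then
$$-\log Z(y)=\int\|y-Bu\|^2Q_y(du)+D(Q_y\|Q).\tag{3}$$
By Jensen's inequality, the left side is $O(1+\|y\|^2)$. The second moment of $Q_y$ is therefore $O(1+\|y\|^2)$ as well. This justifies all expectations and the integration by parts below.

Given $(h,z)$, draw $u\sim Q_y$, and put
$$e=h-u,\qquad r=y-Bu=z+Be,\qquad J=\mathrm E\,D(Q_y\|Q).$$
Since $f_Q=\pi^{-N}Z$, the expectation of (3) reads
$$\mathcal I(B)+N\delta=\mathrm E\|r\|^2-N+J.\tag{4}$$

For all $N\times N$ matrices $B'$, $B''$ and $\Gamma\succ0$, we claim that
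$$\mathcal I(B')\le\log\det\Gamma+\mathrm E\big\|\Gamma^{-1/2}(B'h+z-B''u)\big\|^2-N+J.\tag{5}$$
The entropy of $y'=B'h+z$ is at most $-\mathrm E\log f(y')$ for every PDF $f$. Take $f(y')=\int\mathcal N_{\mathbb C}(y';B''u,\Gamma)\,Q(du)$. For each realization of $(h,z)$, apply Gibbs' inequality
$$-\log\int e^{-\ell}\,dQ\le\int\ell\,dQ_y+D(Q_y\|Q)$$
with $\ell(u)=\|\Gamma^{-1/2}(y'-B''u)\|^2$. Averaging proves (5).

*Step 2: second moments.* Define
$$\Phi=\mathrm E[(h-\hat h_Q)(h-\hat h_Q)^{\mathrm H}],\qquad V=\mathrm E[\operatorname{Cov}(u\mid y)].$$
Then $\operatorname{tr}\Phi=N\,\mathrm{mse}_Q$ and $\mathrm E[ee^{\mathrm H}]=\Phi+V$.

Differentiating the posterior mean gives $\partial\overline{[\hat h_Q]_j}/\partial\bar y_i=[B\operatorname{Cov}(u\mid y)]_{ij}$. Stein's identity $\mathrm E[z_iF]=\mathrm E[\partial F/\partial\bar z_i]$ thus yields $\mathrm E[zu^{\mathrm H}]=BV$, so that $\mathrm E[ze^{\mathrm H}]=-BV$. It follows that
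$$\mathrm E[re^{\mathrm H}]=B\Phi,\qquad R:=\mathrm E[rr^{\mathrm H}]=\mathbf I+B(\Phi-V)B.\tag{6}$$

Use (5) with $\Gamma=\mathbf I$ and $B'=B''=B+G$. The vector inside the norm is $r+Ge$. By (4) and (6),
$$\mathcal I(B+G)\le\mathcal I(B)+N\delta+2\operatorname{Re}\operatorname{tr}(G\Phi B)+\operatorname{tr}\big(G(\Phi+V)G^{\mathrm H}\big).\tag{7}$$

*Step 3: the posterior variance.* The pair $(y,u)$ has a density with respect to the product of Lebesgue measure and $Q$. Hence $r$ has a PDF, and $R\succ0$. Using (5) with $B'=B''=B$ and $\Gamma=R$, and then (4), we get
$$\operatorname{tr}R-N-\log\det R\le N\delta.$$
The function $x-1-\log x$ is nonnegative, and it is at least $(1-x)^2/2$ on $(0,1]$. By the Cauchy–Schwarz inequality, the positive eigenvalues of $\mathbf I-R$ therefore sum to at most $N\sqrt{2\delta}$. With (6),
$$\operatorname{tr}(V-\Phi)=\operatorname{tr}\big(B^{-2}(\mathbf I-R)\big)\le\lambda^{-1}N\sqrt{2\delta}.\tag{8}$$

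*Step 4: lowering the SNR.* Put $B_\tau=B-\tau\lambda B^{-1}$. For $G=-t\lambda B^{-1}$, the trace $\operatorname{tr}(G\Phi B)$ equals $-t\lambda\operatorname{tr}\Phi$, and $G^{\mathrm H}G\preceq t^2\lambda\mathbf I$. Thus (7) and (8) give
$$2t(1-t)\lambda\operatorname{tr}\Phi\le\mathcal I(B)-\mathcal I(B_t)+N\delta+t^2N\sqrt{2\delta}.\tag{9}$$

For $0\le\tau\le t$, we have $(1-t)\mathbf I\preceq B_\tau B^{-1}\preceq\mathbf I$. The observation $(1-t)Bh+z$ can therefore be simulated from $B_\tau h+z$ by applying a contraction and adding noise. Consequently, the optimal error covariance $\Phi_\tau$ for $B_\tau$ satisfies $\operatorname{tr}\Phi_\tau\le N\,\mathrm{mmse}_t$.

Apply (7) with $Q=P$ and with $B_\tau$ in place of $B$. In this case the gap is zero and $V=\Phi=\Phi_\tau$. The choice $G=\epsilon\lambda B^{-1}$ gives
$$\mathcal I(B_{\tau-\epsilon})-\mathcal I(B_\tau)\le2\epsilon(1+\epsilon)\lambda N\,\mathrm{mmse}_t.$$
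Summing over a grid of mesh $\epsilon\to0$ yields $\mathcal I(B)-\mathcal I(B_t)\le2t\lambda N\,\mathrm{mmse}_t$. Inserting this into (9) and dividing by $2t\lambda N$ proves Theorem 1. ∎

### 3.3. Proofs of the Worst-Case Formulas

We first show $W_N'\le W_N$. Every prior $Q$ is a weak limit of GMMs $Q_j$. For fixed $y$, the functions $e^{-\|y-Bu\|^2}$ and $ue^{-\|y-Bu\|^2}$ are bounded and continuous in $u$. Hence the normalizers $Z_j$ and the estimators $\hat h_{Q_j}$ converge pointwise to $Z$ and $\hat h_Q$.

Some fixed ball has mass at least $1/2$ under every $Q_j$, so $0\le-\log Z_j(y)\le2\|y\|^2+\mathrm{const}$. Dominated convergence gives $\delta_{Q_j}\to\delta_Q$, and Fatou's lemma gives $\liminf_j\mathrm{mse}_{Q_j}\ge\mathrm{mse}_Q$. This proves $W_N'\le W_N$. It remains to bound $W_N$ from above and $W_N'$ from below.

**Proof of Theorem 2.** The upper bound follows from (2) by letting $N\to\infty$, then $\delta\to0$, and then $t\to0$.

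For the lower bound, fix $\theta>0$, draw an independent $\zeta\sim\mathcal N_{\mathbb C}(0,\mathbf I)$, and define the random prior
$$Q_\zeta(du)=\Lambda(\zeta)^{-1}\exp\big(2\theta\operatorname{Re}\zeta^{\mathrm H}u-\theta^2\|u\|^2\big)P(du).$$
The normalizer satisfies $\mathrm E\Lambda=1$. By Jensen's inequality, $d_\zeta=D(P\|Q_\zeta)/N$ obeys
$$\mathrm E\,d_\zeta=\tfrac1N\big(\mathrm E\log\Lambda+\theta^2\mathrm E\|h\|^2\big)\le\theta^2.$$

In the model $y=h+n$, the posterior of $Q_\zeta$ depends on $(y,\zeta)$ only through $y+\theta\zeta/s$. This is an observation of $h$ at SNR $s^2/(s+\theta^2)$. Therefore
$$\mathrm E\,\mathrm{mse}_{Q_\zeta}(s)\ge\mathrm{mmse}\big(s^2/(s+\theta^2)\big).$$

Theorem 1 with $t=1/2$ gives $\mathrm{mse}_{Q_\zeta}(s)\le2+(1+3d_\zeta)/s$. When $d_\zeta\ge\delta$, this is at most $c\,d_\zeta$, where $c$ depends only on $s$ and $\delta$. When $d_\zeta<\delta$, the MSE is at most $W_N'(s,\delta)$. Thus
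$$W_N'(s,\delta)\ge\mathrm{mmse}\big(s^2/(s+\theta^2)\big)-c\,\theta^2.$$
Let $N\to\infty$ and then $\theta\to0$. ∎

**Proof of Theorem 3.** We use Section 3.2 with $B=\sqrt s\,\mathbf I$ and write $v=\sqrt s\,u$. Here $s\,\mathrm{mmse}(s)=w$ and $\mathrm E[\sqrt s\,h\mid y,u]=wy$. The first identity in (6) becomes
$$s\,\mathrm{mse}_Q=\tfrac1N\mathrm E\operatorname{Re}\,(y-v)^{\mathrm H}(wy-v).\tag{10}$$

*Upper bound.* Define $a\ge0$ and $c\in\mathbb R$ by $\mathrm E\|v\|^2=Na^2$ and $\mathrm E\operatorname{Re}v^{\mathrm H}y=Nac$. If $a=0$, read both $c$ and $c/a$ as zero. With $x=s-c^2$ and $d=a-c$, equation (10) gives
$$s\,\mathrm{mse}_Q=s+a^2-(1+w)ac=w+wx+(1-w)cd+d^2.\tag{11}$$

Moreover, $\mathrm E\|y-(c/a)v\|^2=N(1+x)$, which is positive because this vector has a PDF. Apply (5) with $B'=B$, $B''=(c/a)B$ and $\Gamma=(1+x)\mathbf I$ to get $\mathcal I(B)\le N\log(1+x)+J$. By (4),
$$\delta_Q\ge s+a^2-2ac-\log(1+x)=d^2+\psi(x).$$
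Since $cd\le\sqrt{s-x}\,|d|$, the right side of (11) is at most $w+\Psi(s,\delta)$ whenever $\delta_Q<\delta$.

*Lower bound.* Fix $-1<x<s$ and $d\ge0$ with $\gamma:=d^2+\psi(x)<\delta$. Put
$$c=\sqrt{s-x},\qquad a=c+d,\qquad \rho=\frac{c}{\sqrt{1+s}},\qquad K=\lceil(1-\rho^2)^{-N}\rceil.$$
Draw $v_1,\dots,v_K$ independently and uniformly from the sphere of radius $a\sqrt N$.

For $0<\rho'<1$, a cap of angular radius $\arccos\rho'$ covers a fraction $(1-\rho'^2)^{N+o(N)}$ of a sphere in $\mathbb R^{2N}$ [15]. The union bound for $\rho'>\rho$ and independence for $\rho'<\rho$ show that
$$T:=\tfrac1N\max_k\operatorname{Re}v_k^{\mathrm H}y\to ac\quad\text{in probability}.$$

Let $Q_0$ be uniform on the points $v_k/\sqrt s$. Choose $\gamma<\gamma'<\delta$ and set
$$Q=(1-e^{-N\gamma'})Q_0+e^{-N\gamma'}P.$$
Then $D(P\|Q)\le N\gamma'$ for every codebook. Keeping only the best codeword in $f_{Q_0}$ gives, in probability,
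$$\tfrac1N\log\frac{f_P(y)}{f_{Q_0}(y)}\le s+a^2-2ac-\log(1+x)+o(1)=\gamma+o(1).$$
The posterior weight of the part $P$ therefore tends to zero in probability.

Given $y$ and the part $P$, the integrand of (10), including the factor $1/N$, has mean $w\ge0$. Given the part $Q_0$, it is at least $w\|y\|^2/N+a^2-(1+w)T$. This expression is uniformly integrable because $|T|\le a\|y\|/\sqrt N$.

Averaging over the codebook, we conclude that $\liminf_N sW_N'(s,\delta)$ is at least the right side of (11). Finally, every pair with $-1<x\le s$, $d\ge0$ and $d^2+\psi(x)\le\delta$ is the limit of the admissible pairs $(\kappa x,\kappa d)$ as $\kappa\uparrow1$. ∎

## 4. CHANNEL ESTIMATION WITH FEWER PILOTS THAN ANTENNAS

If a fixed $A$ has a nonzero vector $v$ in its kernel, the likelihood guarantees nothing. Mixing $P$ equally with its translate by $v$ gives $D(P\|Q)\le\log2$ and $\hat h_Q=\hat h_P+v/2$. Random pilots remove this obstruction for every model that is chosen independently of them.

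### 4.1. Convergence of the Estimator

Let $A\in\mathbb C^{m\times N}$ have independent $\mathcal N_{\mathbb C}(0,1/N)$ entries, independent of $h$ and $n$, where $m\le N$ and $m\to\infty$. Let $\Sigma=\mathbf I/s$. The function $s\mapsto I(h;y\mid A)/m$ is concave and lies between $0$ and $\log(1+s)$. After passing to a subsequence, it converges to a concave function $i(s)$, which is differentiable outside a countable set.

**Theorem 4.** *Let $i$ be differentiable at $s$. Let $Q=Q_N$ be any priors with $N\delta_Q(s_0)=o(m)$ for some $s_0>4s$, which holds in particular if $D(P\|Q)=o(m)$. Then*
$$\tfrac1N\|\hat h_Q-\hat h_P\|^2\to0\quad\text{in probability}.$$

Recall that $\delta_Q(s_0)$ refers to $A=\mathbf I$, so the model is fitted without knowledge of the pilots. If $\|h\|^2/N$ is uniformly integrable, then so is $\|\hat h_P\|^2/N$. In that case, projecting $\hat h_Q$ onto the ball of radius $T\sqrt N$ gives an excess MSE that vanishes as $N\to\infty$ and then $T\to\infty$.

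### 4.2. Proof

*Step 1: the observed directions.* Append an independent row $a^{\mathrm H}$ to $A$, and mark the quantities of the enlarged model with a prime. The matrix $A'$ is part of an $(N+1)\times N$ Gaussian matrix, whose norm tends to $2$. The event $\mathcal E=\{s\|A'\|^2\le s_0\}$ thus has probability tending to one.

On $\mathcal E$, we can simulate $y'$ from an observation of $h$ at SNR $s_0$ by multiplying with $A'$ and adding noise. Given such an $A'$, the relative entropy between the true and the modeled distribution of $y'$ is at most $N\delta_Q(s_0)=o(m)$. The same holds for $y$.

Condition on $A'$ and apply Theorem 1 to the vector $A'h\in\mathbb C^{m+1}$, observed in white noise. Let $j_N(s)$ be the minimum MSE per entry of this vector, averaged over $A'$. By the orthogonality principle,
$$\frac{\mathrm E\big[\|A'(\hat h_Q'-\hat h_P')\|^2\,1_{\mathcal E}\big]}{m+1}\le\frac{j_N((1-t)^2s)}{1-t}-j_N(s)+o(1).\tag{12}$$
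The indicator was dropped on the right because the corresponding difference is nonnegative for each $A'$.

By the I-MMSE relation, $j_N$ is the derivative of the concave function $I(h;y'\mid A')/(m+1)$. This function converges to $i$, because one pilot adds at most $\log(1+s)$ nats. By concavity, the upper limit of (12) is at most $i'_-((1-t)^2s)/(1-t)-i'(s)$, where $i'_-$ is the left derivative. This tends to zero with $t$. Since the rows are exchangeable,
$$\mathrm E\big[|a^{\mathrm H}(\hat h_Q'-\hat h_P')|^2\,1_{\mathcal E}\big]\to0.\tag{13}$$

*Step 2: the posterior stays bounded.* Let $S_Q$ be the mean of $\|u\|^2/N$ under the posterior of $Q$ given $(A,y)$. We have $\mathrm ES_P\le1$, and we claim that $S_Q$ is bounded in probability.

Put $Z=\int e^{-s\|y-Au\|^2}Q(du)\le1$. As in (4),
$$\mathrm E[-1_{\mathcal E}\log Z]\le m+m\log(1+s)+o(m).$$
Also, $s\,\mathrm E\|y\|^2\le m(1+s)$. By Markov's inequality, $Z\ge e^{-cm}$ and $s\|y\|^2\le cm$ hold with probability arbitrarily close to one if $c$ and $m$ are large. On this event, the inequality $\|y-Au\|^2\ge\|Au\|^2/2-\|y\|^2$ gives, for every $T>0$,
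$$S_Q\le T+e^{2cm}\int_{\|u\|^2>TN}\frac{\|u\|^2}{N}\,e^{-s\|Au\|^2/2}\,Q(du).$$
Since $\mathrm E\,e^{-s\|Au\|^2/2}=(1+s\|u\|^2/(2N))^{-m}$, the last term has expectation at most $(2/s)\,e^{2cm}(1+sT/2)^{1-m}$. This tends to zero once $1+sT/2>e^{2c}$, which proves the claim.

*Step 3: a scalar fact.* For a prior $\nu$ on $\mathbb C$, let $f_\nu$ and $\hat x_\nu$ be the output PDF and the conditional mean in scalar noise of variance $1/s$. Put
$$F(\nu,\mu)=\int|\hat x_\nu-\hat x_\mu|^2f_\nu .$$
Among priors with second moments below a fixed bound, $F\to0$ forces the difference of the prior means to zero.

Suppose otherwise, and pass to weak limits $\nu,\mu$ along a violating sequence. The means converge because the second moments are bounded, so $\nu$ and $\mu$ have different means. The PDFs and the estimators converge pointwise, and Fatou's lemma gives $\hat x_\nu=\hat x_\mu$. The identity $\hat x_\nu(y)=y+s^{-1}\partial_{\bar y}\log f_\nu(y)$ then implies $f_\nu=f_\mu$. Hence the means agree, a contradiction.

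*Step 4: the unobserved directions.* Given $(A,y,a)$, let $\nu$ and $\mu$ be the distributions of $a^{\mathrm H}u$ when $u$ follows the posterior of $P$ and of $Q$, respectively, given $(A,y)$. The additional observation has the conditional PDF $f_\nu$, and at this observation $\hat x_\nu=a^{\mathrm H}\hat h_P'$ and $\hat x_\mu=a^{\mathrm H}\hat h_Q'$. Thus (13) shows $F(\nu,\mu)\to0$ in probability.

Averaged over $a$, the second moments of $\nu$ and $\mu$ are $S_P$ and $S_Q$. They are therefore bounded in probability. By Step 3, the difference of the means, $a^{\mathrm H}(\hat h_Q-\hat h_P)$, tends to zero in probability. Given $(A,y)$, this difference is a centered Gaussian variable with variance $\|\hat h_Q-\hat h_P\|^2/N$. The variance must tend to zero in probability as well. ∎

## 5. CHANNEL ESTIMATION WITH TRAINED GAUSSIAN MIXTURE MODELS

We return to $A=\mathbf I$ and show that training delivers a small likelihood gap.

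### 5.1. Training and Channel Model

The training data are $M$ independent observations at an SNR $s_0$. They can be measured, or generated by adding noise to simulated channels. Fix $\beta\ge1$ and $K\le e^N$. Let $\mathcal G$ be the compact class of $K$-component GMMs with unstructured covariances and
$$\|\mu_k\|^2+\operatorname{tr}C_k\le\beta N,\qquad p(k)\ge e^{-N}.$$
The trained model $\hat Q$ maximizes $\sum_{i=1}^M\log f_Q(y_i)$ over $\mathcal G$.

In the 3GPP spatial channel model, as used in [1],
$$h\mid g\sim\mathcal N_{\mathbb C}(0,C_g),\qquad C_g=\int_{-\pi}^{\pi}g(\theta)a(\theta)a(\theta)^{\mathrm H}d\theta,\qquad\|a(\theta)\|^2=N.\tag{14}$$
We allow any array geometry and any random angular PDF $g$ whose distribution does not depend on $N$. The genie-aided estimator, which knows $g$, has the error
$$\mathrm{gen}(s)=\tfrac1N\mathrm E\operatorname{tr}\big(C_g(\mathbf I+sC_g)^{-1}\big)\le\mathrm{mmse}(s).$$

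With the infimum taken over PDFs, define
$$\varepsilon_K=\inf_{g_1,\dots,g_K}\mathrm E\min_k\|\sqrt g-\sqrt{g_k}\|_{L^2}^2 .$$
This number does not depend on $N$, and it tends to zero by separability and dominated convergence. For $L$ Laplace clusters with fixed angle spreads, $\sqrt g$ is a Lipschitz function of the $L$ angles and the square roots of the $L$ normalized gains. A grid on these $2L-1$ free parameters gives $\varepsilon_K=O(K^{-2/(2L-1)})$.

### 5.2. Number of Components and Samples

**Theorem 5.** *For every channel with $\mathrm E\|h\|^4\le\kappa N^2$,*
$$\mathrm E\,\delta_{\hat Q}(s_0)\le\min_{Q\in\mathcal G}\delta_Q(s_0)+c\,K\sqrt{N/M}.\tag{15}$$
*In the model (14), where one can take $\kappa=2$,*
$$\mathrm E\sup_{0<s\le s_0}s\big[\mathrm{mse}_{\hat Q}(s)-\mathrm{gen}(s)\big]\le c\,(\sqrt\eta+\eta),\qquad\eta=s_0\varepsilon_K+\frac{\log K}{N}+K\sqrt{\frac NM}.\tag{16}$$
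*The constant $c$ depends only on $s_0$, $\beta$ and $\kappa$.*

For a prescribed accuracy and all large arrays, a fixed $K$ and $M=O(N)$ samples thus suffice, simultaneously at all SNRs up to $s_0$. This holds although the model has on the order of $KN^2$ parameters. The dependence on $L$ agrees qualitatively with the experiments in [1], where $128$ components come close to the genie for one cluster and remain farther from it for three.

### 5.3. Proof

*Generalization.* Put $\xi=(y/\sqrt N,1)\in\mathbb C^{N+1}$. For each component,
$$-\tfrac1N\log\big[p(k)\,\mathcal N_{\mathbb C}(y;\mu_k,C_k+\mathbf I/s_0)\big]=\log(\pi/s_0)+\xi^{\mathrm H}\Theta_k\xi ,$$
where $\Theta_k$ is Hermitian with operator norm at most $b=s_0(1+\beta)+\log(1+s_0\beta)+1$. The three terms of $b$ come from the exponent, the determinant and the weight.

Up to a constant, $-N^{-1}\log f_Q(y)$ therefore equals $\varphi(\xi^{\mathrm H}\Theta_1\xi,\dots,\xi^{\mathrm H}\Theta_K\xi)$, where $\varphi(x)=-N^{-1}\log\sum_ke^{-Nx_k}$ is $1$-Lipschitz in the Euclidean norm. For any such $\varphi$, any class of $\mathbb R^K$-valued functions $F$, and independent random signs $\epsilon_i,\epsilon_{ik}$, Maurer's contraction inequality [16] states
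$$\mathrm E\sup_F\sum_i\epsilon_i\varphi(F(\xi_i))\le\sqrt2\,\mathrm E\sup_F\sum_{i,k}\epsilon_{ik}F_k(\xi_i).$$
Together with symmetrization, it bounds the expected excess loss of the maximizer by
$$\frac{2\sqrt2\,Kb}{M}\,\mathrm E\Big\|\sum_{i=1}^M\epsilon_i\xi_i\xi_i^{\mathrm H}\Big\|_*\le2\sqrt2\,Kb\sqrt{\frac{(N+1)\,\mathrm E\|\xi\|^4}{M}}.$$
Here the trace norm $\|\cdot\|_*$ was bounded by $\sqrt{N+1}$ times the Frobenius norm. Since $\mathrm E\|\xi\|^4$ is bounded in terms of $\kappa$ and $s_0$, this proves (15).

*Approximation.* Couple the Gaussian channels for $g$ and $g_k$ by integrating $\sqrt g\,a$ and $\sqrt{g_k}\,a$ against the same white noise. Their mean square distance is $N\|\sqrt g-\sqrt{g_k}\|_{L^2}^2$. By joint convexity, the relative entropy between their observations at SNR $s_0$ is at most $s_0$ times this distance.

For the uniform mixture $Q_0\in\mathcal G$ of the distributions $\mathcal N_{\mathbb C}(0,C_{g_k})$, keeping only the best component gives
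$$I(g;y)+N\delta_{Q_0}(s_0)=\mathrm E\,D(f_{y\mid g}\|f_{Q_0})\le\log K+s_0N\,\mathrm E\min_k\|\sqrt g-\sqrt{g_k}\|^2_{L^2}.$$
Let $\gamma=I(g;y)/N$ at SNR $s_0$. Taking the infimum over the $g_k$ and using (15), we obtain
$$\gamma+\mathrm E\,\delta_{\hat Q}(s_0)\le c\,\eta.\tag{17}$$

*Estimation.* At any SNR $s'\le s_0$, the difference $I(h;y)-I(h;y\mid g)=I(g;y)$ lies in $[0,N\gamma]$. Integrate the I-MMSE relation from $(1-t)s'$ to $s'$, with and without knowledge of $g$. Monotonicity gives
$$ts'\,\mathrm{mmse}(s')\le ts'\,\mathrm{gen}((1-t)s')+\gamma.$$
The function $s\,\mathrm{gen}(s)$ is nondecreasing and at most one. With $s'=(1-t)^2s$, it follows that
$$\mathrm{mmse}((1-t)^2s)\le\frac{\mathrm{gen}(s)}{(1-t)^3}+\frac{\gamma}{t(1-t)^2s}.$$

Insert this into (2), and use $\delta_{\hat Q}(s)\le\delta_{\hat Q}(s_0)$ and $t\sqrt\delta\le t+\delta/t$. For $t\le1/2$ and all $s\le s_0$,
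$$s\big[\mathrm{mse}_{\hat Q}(s)-\mathrm{gen}(s)\big]\le c'\Big(t+\frac{\gamma+\delta_{\hat Q}(s_0)}{t}\Big)$$
with an absolute constant $c'$. Now (17) and the choice $t=\min(1/2,\sqrt\eta)$ prove (16). ∎

## 6. OUTLOOK

The log-likelihood per antenna controls the error of a learned conditional mean estimator, and jumps of the minimum MSE are the only obstruction when the channel is fully observed. Theorems 1 and 4 use no property of GMMs, so they also cover the exact conditional mean under any other generative prior.

Three questions remain. Theorem 4 gives no rate, and it does not cover the Kronecker-structured pilots of multiple-input multiple-output systems. The exact worst case at a positive gap has been found here only for Rayleigh fading. Finally, Theorem 5 concerns a global maximizer. A fit that misses the maximum by $\epsilon$ nats per antenna and sample adds $\epsilon$ to (15) and to $\eta$, but we have not shown that expectation-maximization achieves a small $\epsilon$.

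## REFERENCES

[1] M. Koller, B. Fesl, N. Turan, and W. Utschick, "An asymptotically optimal approximation of the conditional mean channel estimator based on Gaussian mixture models," in *Proc. ICASSP*, 2022, arXiv:2111.11064.

[2] M. Koller, B. Fesl, N. Turan, and W. Utschick, "An asymptotically MSE-optimal estimator based on Gaussian mixture models," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[3] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, 2009.

[5] S. Saha and A. Guntuboyina, "On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising," *Ann. Statist.*, vol. 48, 2020.

[6] J. Chen and Y. Wu, "Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.

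[7] K. Baliga, "Learning a distribution can be exponentially easier than learning its score," arXiv:2612.27425, 2026.

[8] Y. Ma, D. Baron, and A. Beirami, "Mismatched estimation in large linear systems," arXiv:1505.03941, 2015.

[9] A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling," arXiv:2106.11438, 2021.

[10] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] N. Merhav, D. Guo, and S. Shamai, "Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[13] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

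[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[16] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Proc. Algorithmic Learning Theory*, 2016.
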